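# ON GAUSSIAN CONCENTRATION OF THE $L_1$-ERROR OF NONNEGATIVE KERNEL-TYPE DENSITY ESTIMATORS FOR MARKOV PROCESSES UNDER THE $G_2$-CONDITION

Claude

*Autonomous unpublished manuscript*

*Key words and phrases*: Concentration inequality; $L_1$-error; Markov process; $G_2$-condition; Recursive estimation; Relative stability.

## Abstract

For independent observations, the $L_1$-error of a kernel density estimator has Gaussian tails about its mean, whatever the density and the bandwidth. We prove this for every stationary Markov process satisfying Rosenblatt's condition $G_2(m,\alpha)$, for nonnegative kernels and nonrandom bandwidths, recursive or not. Dependence costs a factor of order $m/(1-\alpha)$, and irreducibility is not needed. For signed kernels we obtain the corresponding variance bound. Both results come from a dimension-free inequality for the $L_1$-norm of a sum along a Markov chain, which becomes false if that norm is replaced by the maximum norm.

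## 1. INTRODUCTION

Let $J_n=\int|f_n-f|$ be the $L_1$-error of a kernel-type estimator $f_n$ of a density $f$. A central fact of the $L_1$ theory for independent observations is that weak and strong convergence of $J_n$ to zero are equivalent (Devroye and Györfi (1985)). Mishra and Prakasa Rao (1995) extended this equivalence to Deheuvels' recursive estimator for stationary Markov processes under the $G_2$-condition of Rosenblatt (1970), assuming $\sum_{i\le n}h_i\simeq n^r$ with $3/4<r<1$.

In the independent case much more is known. Devroye (1988, 1991) showed that the usual kernel estimator satisfies
$$P(|J_n-EJ_n|\ge t)\le 2e^{-cnt^2}\tag{1.1}$$
for every density and every bandwidth, even when the estimator is inconsistent. Almost sure questions about $J_n$ thereby become questions about its mean. It is natural to ask whether the $G_2$-condition, which is a spectral gap in $L_2$, is enough for (1.1).

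The usual proof of (1.1) applies the bounded difference inequality of McDiarmid (1989). Versions for Markov chains were obtained by Marton (1996), Samson (2000), Paulin (2015) and Dedecker and Gouëzel (2015), and Adamczak (2008) treated empirical processes by regeneration. These results rest on mixing in total variation or on a minorization, and the $G_2$-condition provides neither. Even for a finite chain, the mixing time in Paulin's bound can exceed the relaxation time by a factor logarithmic in the number of states. Chazottes, Collet and Schmitt (2005) studied the $L_1$-error for dynamical systems through a variance inequality for Hölder functionals, which depends on the smoothness of the scaled kernel.

Under a spectral gap alone, exponential inequalities are known for real-valued sums; see Lezaud (1998), León and Perron (2004) and Fan, Jiang and Sun (2021). Naor, Rao and Regev (2020) bound the size of vector-valued sums, and Aeckerle-Willems, Klebanov and Weissmann (2026) bound the mean error of kernel estimators. Such bounds do not give (1.1), since $EJ_n$ is of much larger order than $n^{-1/2}$. To our knowledge, even the bound $\operatorname{var}(J_n)=O(1/n)$ was not available under the $G_2$-condition.

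Our aim is to prove (1.1) under the $G_2$-condition alone, for nonnegative kernels. It cannot be deduced from a general bounded difference inequality, since none holds with a constant depending only on $m$ and $\alpha$ (Proposition 4.1). The proof uses the $L_1$-norm itself. We force the chain to regenerate, at the price of giving the excursions signed laws. On the positive cone, the exponential of the $L_1$-norm is a mixture of product functions, and so the spectral gap makes long excursions negligible. A comparison argument then replaces the usual martingale.

The signed laws correspond to the centered moments of Saulis and Statulevičius (1991). The halving argument in Lemma 3.1 goes back to Ibragimov (1975). Deleting gaps to estimate a Laplace transform is also a familiar device; see Merlevède, Peligrad and Rio (2009).

## 2. PRELIMINARIES

All state spaces are standard Borel. The maximal correlation $\rho(U,V)$ of two random elements is the norm in $L_2$ of the operator $\psi\mapsto E[\psi(V)\mid U]-E\psi(V)$. If $\xi=\xi(U)$ and $\eta=\eta(V)$ take values in a real or complex separable Hilbert space, expansion in an orthonormal basis gives
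$$|E\langle\xi,\eta\rangle-\langle E\xi,E\eta\rangle|\le\rho(U,V)\,(E\|\xi\|^2E\|\eta\|^2)^{1/2}.\tag{2.1}$$

**Definition 2.1.** A stationary Markov process satisfies $G_2(m,\alpha)$, where $0<\alpha<1$, if $\rho(X_1,X_{m+1})\le\alpha$.

Such a process need not mix in total variation. For example, let $X_1$ be uniform on $[0,1]$, and at each step redraw each binary digit independently with probability $1-\alpha$. Then $G_2(1,\alpha)$ holds, but the transition laws of all orders are singular with respect to the stationary law.

**Definition 2.2.** Let $\tau$ be a positive integer. A Markov sequence, not necessarily stationary or homogeneous, has *relaxation time at most $\tau$* if $\rho(X_i,X_{i+\tau})\le e^{-1}$ for all $i$.

By the Markov property, $\rho(X_i,X_l)\le\rho(X_i,X_j)\rho(X_j,X_l)$ for $i<j<l$. Moreover, $\rho(X_i,X_j)$ is the maximal correlation between the whole past up to $i$ and the whole future from $j$. In particular, under $G_2(m,\alpha)$ we may take
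$$\tau=m\lceil1/\log(1/\alpha)\rceil\le 2m/(1-\alpha).\tag{2.2}$$

For observations in $\mathbb R^d$ we consider the estimators
$$f_n(y)=\sum_{i=1}^n w_i\,h_i^{-d}K\Big(\frac{y-X_i}{h_i}\Big),\qquad w_i\ge0,\quad\sum_{i=1}^nw_i=1,\tag{2.3}$$
where the weights and bandwidths are nonrandom and may depend on $n$. The choice $w_i=1/n$ covers the usual estimator ($h_i=h$) and the recursive estimator of Wolverton and Wagner. Deheuvels' estimator has $w_i=h_i^d/\sum_{j\le n}h_j^d$.

In Section 3, $C$ denotes an absolute constant whose value may change from line to line.

## 3. MAIN RESULT

**Theorem 3.1:** Let $X_1,\dots,X_n$ be a Markov sequence with relaxation time at most $\tau$. Let $\nu$ be a $\sigma$-finite measure, let $f\in L_1(\nu)$, and let $g_i(x,y)$ be jointly measurable real functions with $\int|g_i(x,y)|\,\nu(dy)\le c_i$ for all $x$. Put
$$Z=\int\Big|\sum_{i=1}^ng_i(X_i,y)-f(y)\Big|\,\nu(dy),\qquad V=\sum_{i=1}^nc_i^2 .$$
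There is an absolute constant $C$ for which the following statements hold.

(A) $\operatorname{var}(Z)\le C\tau V$.

(B) If all the $g_i$ are nonnegative, then
$$Ee^{\lambda(Z-EZ)}\le e^{C\tau V\lambda^2}\quad\text{for all real }\lambda,$$
and hence $P(|Z-EZ|\ge t)\le2\exp\{-t^2/(4C\tau V)\}$ for all $t>0$.

The order in $\tau$ is optimal. For the symmetric two-state chain with second eigenvalue $e^{-1/\tau}$, the number of visits to one state has variance asymptotic to $(n/4)\coth(1/(2\tau))\ge n\tau/2$. We do not know whether (B) holds for signed $g_i$.

We begin with two reductions. First, there is an increasing sequence of finite partitions of the $y$-space along which
$$\sum_A\Big|\int_A\Big(\sum_ig_i(X_i,y)-f(y)\Big)\nu(dy)\Big|\uparrow Z$$
for every outcome. Indeed, only countably many sets of the $y$-space are needed to make $f$ and the $g_i$ measurable. By bounded convergence, we may therefore assume that $f$ and the $g_i(x)$ are vectors in some $\mathbb R^k$, with $\|g_i(x)\|_1\le c_i$.

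Second, regard each group of $\tau$ consecutive observations as a single observation, the last group being possibly shorter. This multiplies $V$ by at most $\tau$. It is thus enough to prove the theorem without the factor $\tau$ for a Markov sequence satisfying
$$\rho\big((X_i)_{i\le s},(X_i)_{i>s+j}\big)\le e^{-j}\quad\text{for all }s\text{ and }j.\tag{3.1}$$
Both reductions are in force for the rest of this section.

For an interval $I$ of indices, write
$$S_I=\sum_{i\in I}g_i(X_i),\qquad B(I)=\sum_{i\in I}c_i,\qquad V(I)=\sum_{i\in I}c_i^2 ,$$
so that $\|S_I\|_1\le B(I)\le(|I|V(I))^{1/2}$. Let $\mathcal C$ be the class of functions $\Phi(u)=\pm E\|u-\xi\|_1$ on $\mathbb R^k$, where $\xi$ is any bounded random vector. These functions are 1-Lipschitz for $\|\cdot\|_1$. The class is closed under $\Phi\mapsto E\Phi(\cdot+\eta)$ for bounded random vectors $\eta$, and in particular under translation.

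The proof of the theorem uses four lemmas. The first does not require $g_i\ge0$.

**Lemma 3.1:** For every interval $I$ and every $\Phi\in\mathcal C$,
$$E\big(\Phi(S_I)-E\Phi(S_I)\big)^4\le CV(I)^2 .$$

**Proof:** Let $M(N)$ be the least $M$ such that, for all $\Phi\in\mathcal C$ and all $I$ with $|I|\le N$, the variable $\Phi(S_I)-E\Phi(S_I)$ has $L_2$-norm at most $MV(I)^{1/2}$ and $L_4$-norm at most $2MV(I)^{1/2}$. Clearly $M(N)\le2N^{1/2}$.

Let $|I|=N$ exceed a sufficiently large absolute constant. Put $j=\lceil4\log N\rceil$ and $B=B(I)$, which we may assume positive. The middle third of $I$ contains at least $N/(4j)$ disjoint intervals of length $j$. One of them, say $\Gamma$, satisfies
$$B(\Gamma)\le4jB/N\le4j\,(V(I)/N)^{1/2}.\tag{3.2}$$
Let $I_1,I_2$ be the two components of $I\setminus\Gamma$, and put $Z'=\Phi(S_{I_1}+S_{I_2})$. Write $E'$ for expectation when $S_{I_1}$ and $S_{I_2}$ are made independent, and let $b=E'Z'$.

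*The independent case.* Put $M=M(\lfloor2N/3\rfloor)$ and $V_l=V(I_l)$. By symmetry, suppose that $V_2\le V_1$. Write $Z'-b=A+D$, where $A=E'(Z'\mid S_{I_1})-b$. The definition of $M$ applies to $A$, and it applies to $D$ conditionally on $S_{I_1}$. Since $E'(D\mid S_{I_1})=0$ and
$$(A+D)^4\le A^4+4A^3D+10A^2D^2+2D^4,$$
we obtain
$$\begin{aligned}E'(Z'-b)^2&\le M^2V(I),\\ E'(Z'-b)^4&\le M^4(16V_1^2+10V_1V_2+32V_2^2)\le16M^4V(I)^2.\end{aligned}\tag{3.3}$$

*Comparison of $E$ and $E'$.* Let $\chi_a=1_{[0,a]}$ for $a\ge0$ and $\chi_a=-1_{[a,0]}$ for $a<0$. For real $a,a',w$,
$$|a+a'-w|-|a-w|-|a'-w|+|w|=2\int\chi_a(t)\chi_{a'}(w-t)\,dt .$$
Apply this in each coordinate and average over $\xi$. We find
$$\Phi(u+v)=\Phi(u)+\Phi(v)-\Phi(0)+\langle\chi(u),Q\chi(v)\rangle,$$
where $\chi(u)=(\chi_{u_1},\dots,\chi_{u_k})\in L_2(\mathbb R)^k$ has squared norm $\|u\|_1$, and $Q$ is an operator of norm at most 2.

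Now expand the exponential of the last term in a power series. Its $r$th power is an inner product of $r$th tensor powers, so (2.1) and (3.1) apply term by term. For every complex $z$ this gives
$$\big|(E-E')e^{z(Z'-b)}\big|\le e^{-j}\exp\big\{|z|\big(2B+2\sqrt{B(I_1)B(I_2)}\big)\big\}\le e^{-j+3|z|B}.$$
Cauchy's estimate on the circle $|z|=1/B$ yields
$$|(E-E')(Z'-b)^p|\le Ce^{-j}B^p\le C(V(I)/N)^{p/2},\qquad p=1,2,4.\tag{3.4}$$

Finally, $|\Phi(S_I)-Z'|\le B(\Gamma)$. Relations (3.2)–(3.4) and Minkowski's inequality therefore give
$$M(N)\le\max\big\{M(N-1),\ M(\lfloor2N/3\rfloor)+CN^{-1/2}\log N\big\}.$$
When this is iterated, the error terms arise at a geometrically decreasing sequence of lengths. Their sum is bounded by an absolute constant, and hence so is $M(N)$. ∎

The next lemma is the reason for assuming nonnegativity in (B).

**Lemma 3.2:** Let $\Phi\in\mathcal C$ and $z\in\mathbb C$. There are real random variables $\Theta_1,\dots,\Theta_k$ such that
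$$e^{z(\Phi(u)-\Phi(0))}=E\exp\Big\{\sum_{y=1}^k(6|z|+\mathrm i\Theta_y)u_y\Big\}\quad\text{for all }u\in[0,\infty)^k.$$

**Proof:** Assume $z\ne0$. We have $\Phi(u)-\Phi(0)=\sum_y\phi_y(u_y)$, where each $\phi_y$ vanishes at zero and has a monotone right derivative with values in $[-1,1]$. Since the $\Theta_y$ may be taken independent, it is enough to treat one such function $\phi$.

Define $F(s)=e^{z\phi(s)-6|z|s}$ and $F(-s)=\overline{F(s)}$ for $s\ge0$. Then $F$ is continuous and integrable, and $F(0)=1$. We must show that $F$ is a characteristic function, and for this it suffices that its Fourier transform be nonnegative.

Fix a real $\theta$ and put
$$w=6|z|+\mathrm i\theta,\qquad G(s)=e^{z\phi(s)-ws},\qquad q(s)=\frac1{w-z\phi'(s)}.$$
The Fourier transform of $F$ at $\theta$ is $2\operatorname{Re}\int_0^\infty G(s)\,ds$. Since $G=-qG'$ almost everywhere, integration by parts gives
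$$\int_0^\infty G(s)\,ds=q(0)+\int_{(0,\infty)}G\,dq .$$
Here $|G|\le1$. Because $\phi'$ is monotone, the total variation of $q$ is at most $2|z|/(|w|-|z|)^2$. Consequently
$$\operatorname{Re}\int_0^\infty G(s)\,ds\ge\frac{5|z|}{(|w|+|z|)^2}-\frac{2|z|}{(|w|-|z|)^2}.$$
The right side is positive, since $|w|\ge6|z|$ and $(7/5)^2<5/2$. ∎

A *block system* is a partition of $\{1,\dots,n\}$ into consecutive nonempty intervals $I_1,\Gamma_1,I_2,\dots,\Gamma_{r-1},I_r$. We call the $I_l$ blocks and the $\Gamma_l$ gaps. Define
$$\Lambda(I)=\sup_{\Phi\in\mathcal C}\log Ee^{\Phi(S_I)-E\Phi(S_I)}\ge0$$
and, for $s<t$,
$$\varepsilon_{s,t}=\exp\Big\{7\sum_{l=s}^tB(I_l)-\sum_{l=s}^{t-1}|\Gamma_l|\Big\}.$$

**Lemma 3.3:** Suppose that all $g_i\ge0$. Given a block system, put $S=\sum_lS_{I_l}$. Then, for every $\Phi\in\mathcal C$,
$$\log Ee^{\Phi(S)-E\Phi(S)}\le\sum_{l=1}^r\Lambda(I_l)+2\sum_{s<t}\varepsilon_{s,t}.$$

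**Proof:** The variables $Y_l=(X_i)_{i\in I_l}$ form a Markov sequence. Let $\pi_l$ be the law of $Y_l$, and write the transition kernel from $Y_l$ to $Y_{l+1}$ as $\pi_{l+1}+R_l$. By (3.1), the signed kernel $R_l$ has norm at most $e^{-|\Gamma_l|}$ from $L_2(\pi_{l+1})$ to $L_2(\pi_l)$.

For $s\le t$, let $P_{s,t}$ be the law of $S_{I_s}+\dots+S_{I_t}$. Let $\mu_{s,t}$ be the image, under the same sum, of the finite signed measure
$$\pi_s(dy_s)R_s(y_s,dy_{s+1})\cdots R_{t-1}(y_{t-1},dy_t).$$
Then $\mu_{s,s}=P_{s,s}$, while $\mu_{s,t}$ has total mass zero for $t>s$. Put $P_{t+1,t}=\delta_0$. Expand the product of the transition kernels, and sort the terms according to the first, or the last, link at which $\pi$ is chosen. This gives the two renewal equations
$$P_{s,r}=\sum_{t=s}^r\mu_{s,t}*P_{t+1,r},\qquad P_{1,t}=\sum_{s=1}^tP_{1,s-1}*\mu_{s,t}.\tag{3.5}$$

Define $\Phi_s(u)=\int\Phi(u+v)P_{s,r}(dv)$ for $1\le s\le r+1$. These functions belong to $\mathcal C$, and
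$$\Phi_{r+1}=\Phi,\qquad\Phi_1(0)=E\Phi(S),\qquad|\Phi_{t+1}-\Phi_s|\le\sum_{l=s}^tB(I_l).$$
Fix $u$ and $s<t$, and consider the entire function
$$F_{s,t}(z)=\int e^{z(\Phi_{t+1}(u+v)-\Phi_s(u))}\mu_{s,t}(dv).$$
Apply Lemma 3.2 to $\Phi_{t+1}(u+\cdot)$. Apart from the constant factor $e^{z(\Phi_{t+1}(u)-\Phi_s(u))}$, the integrand becomes a mixture of products $\prod_{l=s}^t\psi_l(y_l)$ with $|\psi_l|\le e^{6|z|B(I_l)}$. For each such product,
$$\Big|\int\psi_sR_s\big(\psi_{s+1}R_{s+1}(\cdots\psi_t)\big)\,d\pi_s\Big|\le\prod_{l=s}^t\|\psi_l\|_\infty\prod_{l=s}^{t-1}e^{-|\Gamma_l|}.$$
Thus $|F_{s,t}|\le\varepsilon_{s,t}$ on the closed unit disc. In particular,
$$|F_{s,t}(1)|\le\varepsilon_{s,t},\qquad|F_{s,t}'(0)|\le\varepsilon_{s,t}.\tag{3.6}$$

Put $\varepsilon_s=\sum_{t>s}\varepsilon_{s,t}$. The first equation in (3.5) and the second bound in (3.6) give
$$E\Phi_{s+1}(u+S_{I_s})=\Phi_s(u)-\sum_{t>s}F'_{s,t}(0)\le\Phi_s(u)+\varepsilon_s.\tag{3.7}$$
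Let $A_s=\sum_{l=s}^r(\Lambda(I_l)+2\varepsilon_l)$ and $W_s=e^{\Phi_s+A_s}$. The numbers $A_s$ are nonincreasing in $s$. Use (3.7) and the definition of $\Lambda$ for the term $t=s$ below, and (3.6) for the other terms. For every $u$, we obtain
$$\sum_{t=s}^r\int W_{t+1}(u+v)\,\mu_{s,t}(dv)\le e^{\Phi_s(u)+A_{s+1}}\big(e^{\Lambda(I_s)+\varepsilon_s}+\varepsilon_s\big)\le W_s(u).$$

Although the $\mu_{s,t}$ are signed, $P_{1,s-1}$ is a probability measure. We may therefore integrate this inequality against $P_{1,s-1}(du)$ and sum over $s$. The second equation in (3.5) gives
$$\sum_{t=1}^r\int W_{t+1}\,dP_{1,t}\le\sum_{s=1}^r\int W_s\,dP_{1,s-1}.$$
All terms are finite, and all but one on each side cancel. What remains is $Ee^{\Phi(S)}\le W_1(0)=e^{E\Phi(S)+A_1}$. ∎

It remains to choose the blocks. If all $c_i$ equal $c$, the construction below gives gaps of length of order $\log(1/c)$ and blocks of length of order $c^{-1}\log(1/c)$.

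**Lemma 3.4:** There is an absolute constant $c_0>0$ with the following property. Suppose that
$$0<c_i\le c_0,\qquad c_j\le c_i(1+|i-j|)^{2/3}\quad\text{for all }i,j.\tag{3.8}$$
Then there is a block system such that

(a) $e^{3B(I_l)}\max_{i\in I_l}c_i\le1$ for all $l$;

(b) $\sum_lB(\Gamma_l)\le CV$;

(c) $\sum_{s<t}\varepsilon_{s,t}\le2V$.

**Proof:** Put $\ell_i=\log(1/c_i)$. Suppose that $i$ and $j$ lie in an interval $I$ and are at distance $D$. By (3.8), $B(I)\ge c_i(1+D)^{1/3}$ and $c_j\ge c_i(1+D)^{-2/3}$. Hence
$$\ell_j\le3\ell_i+2\log B(I).\tag{3.9}$$

Divide the indices from left to right into cells. The cell $T_l$ begins at the first unused index $i_l$ and ends as soon as $B(T_l)\ge a_l/200$, where $a_l=\ell_{i_l}$. Let $T_1,\dots,T_{r-1}$ be the complete cells and $T_r$ the remainder. If $T_r$ is empty, put $a_r=a_{r-1}$. Also put $T_0=\emptyset$ and $a_0=a_1$.

For small $c_0$ we have $B(T_l)\le a_l/100$, even after the next index is adjoined to $T_l$. Applying (3.9) in both directions, we get
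$$a_l/4\le\ell_j\le4a_l\quad(j\in T_l),\qquad a_l/4\le a_{l+1}\le4a_l.\tag{3.10}$$

A complete cell therefore has at least $e^{a_l/4}a_l/200$ elements. Put $j_l=\lceil3a_l\rceil$. For small $c_0$, such a cell contains at least $|T_l|/(2j_l)$ disjoint intervals of length $j_l$ which avoid its endpoints. Let $\Gamma_l$ be one of these with the smallest value of $B$. Since $B(T_l)^2\le|T_l|V(T_l)$,
$$B(\Gamma_l)\le\frac{2j_lB(T_l)}{|T_l|}\le\frac{2j_lV(T_l)}{B(T_l)}\le CV(T_l).$$
This proves (b).

The remaining intervals $I_1,\dots,I_r$ are nonempty, and $I_l\subset T_{l-1}\cup T_l$. With $a=\max(a_{l-1},a_l)$, relation (3.10) gives
$$3B(I_l)\le\frac{6a}{100}\le\frac a{16}\le\min_{i\in I_l}\ell_i,$$
which is (a).

For $s<t$, relation (3.10) also gives
$$7\sum_{l=s}^tB(I_l)\le\frac7{100}\sum_{l=s-1}^ta_l\le\frac{63}{100}\sum_{l=s}^{t-1}a_l .$$
Thus $\varepsilon_{s,t}\le\exp(-2\sum_{l=s}^{t-1}a_l)$. It follows that $\sum_{t>s}\varepsilon_{s,t}\le2e^{-2a_s}=2c_{i_s}^2$, and (c) follows. ∎

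**Proof of Theorem 3.1:** Statement (A) is a consequence of Lemma 3.1.

For (B), multiply $f$ and the $g_i$ by $|\lambda|$, and absorb the sign of $\lambda$ into $\Phi$. It is then enough to show that $\Lambda(\{1,\dots,n\})\le CV$.

Replacing $g_i$ by zero for $i$ in a set $\Gamma$ changes $\Phi(\sum_ig_i(X_i))$ by at most $\sum_{i\in\Gamma}c_i$. It therefore changes the centered variable by at most twice that amount. We first do this for all $i$ with $c_i>c_0$, and set these $c_i$ equal to zero. The cost in $\Lambda$ is at most $2V/c_0$.

If all the remaining $c_i$ vanish, we are done. Otherwise replace $c_i$ by
$$\tilde c_i=\max_j\,c_j(1+|i-j|)^{-2/3}\ge c_i .$$
The new bounds satisfy (3.8). Also $\sum\tilde c_i^2\le CV$, because $\sum_{j\ge0}(1+j)^{-4/3}<\infty$. We may thus assume (3.8).

Take the block system of Lemma 3.4 and delete the summands in the gaps. By (b), this costs at most $CV$. By Lemma 3.3 and (c), it remains to prove that $\Lambda(I)\le CV(I)$ for each block $I$.

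Let $U=\Phi(S_I)-E\Phi(S_I)$ and $B=B(I)$. Since $|U|\le2B$, we have $e^U\le1+U+U^2+e^{2B}U^4$. Lemma 3.1 then gives
$$Ee^U\le1+CV(I)+Ce^{2B}V(I)^2 .$$
By (a),
$$e^{2B}V(I)\le Be^{2B}\max_{i\in I}c_i\le e^{3B}\max_{i\in I}c_i\le1.$$
Hence $\Lambda(I)\le CV(I)$, as required. The tail bound follows from Markov's inequality. ∎

## 4. APPLICATIONS

In the two corollaries, $\{X_i\}$ is a stationary Markov process in $\mathbb R^d$ which satisfies $G_2(m,\alpha)$ and has marginal density $f$. The kernel $K$ is an arbitrary probability density, and $J_n=\int|f_n-f|$.

**Corollary 4.1:** There is an absolute constant $c>0$ such that every estimator (2.3) satisfies
$$P(|J_n-EJ_n|\ge t)\le2\exp\Big\{-\frac{c(1-\alpha)t^2}{m\sum_{i=1}^nw_i^2}\Big\},\qquad t>0.\tag{4.1}$$
Moreover, $J_n-EJ_n\to0$ almost surely in each of the following cases:

(i) $w_i=1/n$, with arbitrary nonrandom bandwidths;

(ii) Deheuvels' estimator, with a bounded sequence $\{h_i\}$ such that $\sum h_i^d=\infty$.

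In both cases, weak and strong $L_1$-consistency are therefore equivalent for each individual process.

**Proof:** Inequality (4.1) is Theorem 3.1(B) with $c_i=w_i$, combined with (2.2). Case (i) follows from the Borel–Cantelli lemma.

In case (ii), put $D_n=\sum_{i\le n}h_i^d$, so that $\sum w_i^2=O(1/D_n)$. Let $n_k$ be the first $n$ with $D_n\ge k^2$. By (4.1), $J_{n_k}-EJ_{n_k}\to0$ almost surely. For $n_k\le n<n_{k+1}$,
$$\|f_n-f_{n_k}\|_1\le2(1-D_{n_k}/D_{n_{k+1}})\to0,$$
which gives convergence along the whole sequence. The last assertion holds because $0\le J_n\le2$. ∎

For a signed integrable kernel, Theorem 3.1(A) gives in the same way
$$\operatorname{var}(J_n)\le\frac{Cm}{1-\alpha}\,\|K\|_1^2\sum_{i=1}^nw_i^2 .$$

The next result extends the relative stability theorem of Devroye (1988), for nonnegative kernels, to the $G_2$-condition.

**Corollary 4.2:** Let $f_n$ be the usual kernel estimator with an arbitrary nonrandom bandwidth $h=h_n>0$. Then $J_n/EJ_n\to1$ almost surely. More precisely, there is a constant $c>0$, depending on $f,K,m,\alpha$ but not on $h$, such that for all large $n$ and all $\varepsilon>0$,
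$$P\big(|J_n/EJ_n-1|\ge\varepsilon\big)\le2\exp\{-c\,\varepsilon^2n^{d/(d+4)}\}.$$

**Proof:** In this proof, constants may depend on $f,K,m,\alpha$. Put $\delta=n^{-1/(d+4)}$ and $K_h=h^{-d}K(\cdot/h)$. By (4.1), it suffices to show that $EJ_n\ge c\delta^2$.

Suppose first that $h\ge\delta$. For every frequency $t$,
$$EJ_n\ge\|f*K_h-f\|_1\ge|\hat f(t)|\,|1-\hat K(ht)|.$$
Near the origin, $|\hat f(t)|\ge1/2$ and $1-\operatorname{Re}\hat K(t)\ge c|t|^2$. Taking $|t|$ to be a small fixed multiple of $\min(1,1/h)$, we get $EJ_n\ge c\min(h,1)^2\ge c\delta^2$.

Now let $h<\delta$. Fix $R$ such that $K$ gives mass at least $1/2$ to $[-R/4,R/4]^d$, and partition $\mathbb R^d$ into a grid of cubes $A$ of side $R\delta$. Put
$$\xi_A(x)=\int_AK_h(y-x)\,dy,\qquad p_A=E\xi_A(X_1).$$
Then $0\le\xi_A\le1$ and $\sum_Ap_A=1$. Also $\xi_A\ge1/2$ on the concentric cube $A'$ of half the side.

Choose a bounded set $F$ of positive measure on which $f$ is bounded away from zero. As $\delta\to0$, the measure of $F\cap\bigcup_AA'$ tends to $2^{-d}$ times that of $F$, and only $O(\delta^{-d})$ cubes meet $F$. Hence at least $c\delta^{-d}$ cubes satisfy $E\xi_A^2(X_1)\ge c\delta^d$. At most $\delta^{-d}/C$ cubes have $p_A>C\delta^d$. After discarding these, with $C$ large, we retain at least $c\delta^{-d}$ cubes for which
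$$c\delta^d\le E\xi_A^2(X_1)\le p_A\le C\delta^d .$$

For such a cube put $T_A=\sum_{i\le n}(\xi_A(X_i)-p_A)$. The covariance of the summands at lag $j$ is at least
$$-\min\big(p_A^2,\ \alpha^{\lfloor j/m\rfloor}p_A\big)\ge-p_A^{3/2}\alpha^{\lfloor j/m\rfloor/2}.$$
Consequently $ET_A^2\ge cn\delta^d$ for large $n$.

For centered, identically distributed variables $\zeta_i$ with geometrically decreasing $\rho$-mixing coefficients, Theorem 1.1 of Shao (1995) gives
$$E\Big(\sum_{i\le n}\zeta_i\Big)^4\le C\big\{(nE\zeta_1^2)^2+nE\zeta_1^4\big\}.$$
Thus $ET_A^4\le C(n\delta^d)^2$. By Hölder's inequality, $E|T_A|\ge c(n\delta^d)^{1/2}$. Finally,
$$2EJ_n\ge E\|f_n-Ef_n\|_1\ge\frac1n\sum_AE|T_A|\ge c(n\delta^d)^{-1/2}=c\delta^2.\qquad∎$$

Theorem 3.1 also applies to finite chains. Let $N_y$ be the number of visits to state $y$ in $n$ steps. The count error $\sum_y|N_y-n\pi_y|$, for any fixed distribution $\pi$, has Gaussian tails about its mean on the scale $(n\tau)^{1/2}$, whatever the number of states. So does the number of distinct states visited, which equals $\frac12\sum_y(N_y+1-|N_y-1|)$.

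The last result shows that the choice of norm matters. Its variable $Z$ is the maximum norm of a sum of nonnegative vectors, each of maximum norm at most one. It is also a symmetric function of the observations, with differences bounded by one.

**Proposition 4.1:** For every $n$ divisible by 4, there are a finite stationary Markov chain satisfying $G_2(6,1/2)$ and a family $\mathcal A$ of sets of states such that
$$Z=\max_{A\in\mathcal A}\sum_{i=1}^n1_A(X_i)$$
has variance at least $n^2/160$.

**Proof:** Lubotzky, Phillips and Sarnak (1988) constructed connected nonbipartite 6-regular Ramanujan graphs of arbitrarily large girth. Take one with girth greater than $2n$ and with at least $20n$ directed edges. Let $\{X_i\}$ be the stationary nonbacktracking walk on its directed edges.

By Proposition 3.1 of Lubetzky and Peres (2016), five times the transition operator, restricted to functions of mean zero, is unitarily equivalent to a direct sum of scalars $\pm1$ and triangular $2\times2$ blocks. These blocks have diagonal entries of modulus $\sqrt5$ and off-diagonal entry of modulus at most 10. Hence
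$$\rho(X_1,X_7)\le5^{-6}(5^3+60\cdot5^{5/2})<1/2 .$$

Order the directed edges. Call a nonbacktracking path of $n$ edges *central* if its least edge occupies one of its middle $n/2$ positions. Averaging over all orders shows that, for some order, $(X_1,\dots,X_n)$ is central with probability at least $1/2$.

A given edge lies on this random path with probability at most $1/20$. We can therefore color the edges red and blue so that, for each color, the path is central with least edge of that color with probability at least $1/5$. Call such paths red or blue, and let $\mathcal A$ consist of the edge sets of the red paths. On a red path, $Z=n$.

Now consider a red path and a blue path. By the girth assumption their union is a forest, so their common directed edges occupy consecutive positions in each. Their least edges are different, and the smaller of the two cannot belong to the other path. The common part therefore misses one of the middle positions of one path, and so has at most $3n/4$ edges. Thus $Z\le3n/4$ on a blue path, and $\operatorname{var}(Z)\ge\frac15\cdot\frac12(n/4)^2=n^2/160$. ∎
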